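# Optimum thresholding under stochastic volatility, leverage and infinite activity jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated realized variance estimates the integrated variance of a semimartingale by summing the squared increments that do not exceed a threshold. The thresholds minimizing its mean square error (MSE) and its conditional mean square error (cMSE) have so far been determined only for constant volatility and, for the cMSE, only with finitely many jumps. We treat stochastic volatility, leverage, and regularly varying jumps of any index $Y\in(0,2)$, as well as finite activity jumps ($Y=0$).

Without leverage, or when $Y>1$, the cMSE optimal threshold at step $h$ is asymptotically unique and equivalent to $\sqrt{(2-Y)\bar\sigma^2h\log(1/h)}$, where $\bar\sigma$ is the supremum of the volatility path. We also obtain the lower order terms. With leverage and $Y<1$ this rule fails: with limiting probability one half the constant $2-Y$ becomes $1$, and otherwise the threshold is $h^{1/(4-2Y)+o(1)}$. We give corresponding results for the MSE. For an arbitrary Lévy process with a Brownian part, we show that the constant $2-Y$ is always correct as a lower limit but need not be a limit.

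## 1 Introduction

Separating the Brownian part of a log price from its jumps is a basic step in measuring and forecasting volatility. A standard tool is the truncated realized variance (TRV) of Mancini [14]. Consider the model
$$dX_t=\sigma_t\,dW_t+dJ_t,\tag{1}$$
observed at the times $t_i=ih$, $h=T/n$. The TRV estimates $IV:=\int_0^T\sigma_t^2dt$ by
$$\widehat{IV}_n(\varepsilon):=\sum_{i=1}^nf_\varepsilon(\Delta_iX),\qquad f_\varepsilon(x):=x^2\mathbf 1_{\{|x|\le\varepsilon\}},\quad \Delta_iX:=X_{t_i}-X_{t_{i-1}}.$$
A low threshold discards Brownian increments and a high one retains jumps, so the choice of $\varepsilon$ matters.

Thresholds minimizing the number of misclassified increments were studied in [9, 7]. Figueroa-López and Mancini [8] considered the estimation error itself, through the MSE and through the cMSE, which conditions on the volatility and jump paths. For constant $\sigma$ they proved that the optimal threshold satisfies
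$$\varepsilon\sim\sqrt{(2-Y)\sigma^2h\log(1/h)}.\tag{2}$$
Their MSE result covers compound Poisson jumps with a regular density ($Y=0$) and symmetric $Y$-stable jumps. Their cMSE result covers finite activity jumps. They left open the minimization of the cMSE under infinite activity, stochastic volatility and leverage.

The strongest later result known to us is due to Figueroa-López, Gong and Han [6]. They expand the MSE optimal threshold to second order for tempered stable Lévy processes with $Y\in(1,2)$. Boniece, Figueroa-López and Han [4] analyze data-driven thresholds modeled on (2). They show that putting the average variance in (2) can destroy the $\sqrt n$ rate, and they conjecture a local version of (2). Another line of work [13, 3] removes the jump bias instead of optimizing the threshold.

We address the three questions left open in [8]. The volatility may jump or be rough, and the jumps may be asymmetric and have a stochastic intensity.

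* Without leverage, or for $Y>1$, the cMSE optimum satisfies (2) with $\sigma$ replaced by its *supremum* over $[0,T)$. The next term depends on the time that the volatility spends near this supremum (Theorem 4).
* With leverage and $Y<1$, (2) is false for the cMSE, even with finitely many jumps. The optimum has two regimes, each of limiting probability one half (Theorem 5).
* For the MSE, we extend the expansion of [6] to time-varying characteristics and all $Y\in[0,2)$ (Theorem 1). We obtain the leading term under bounded stochastic volatility (Theorem 2), and we determine what remains of (2) for an arbitrary Lévy process (Theorem 3).

We start from the first order condition of [8]. The new ingredient is an expansion of the TRV that holds path by path and uniformly in the threshold. It can therefore be conditioned on the volatility and then evaluated at random thresholds.

Section 2 is devoted to the MSE and Section 3 to the cMSE. Section 4 concludes, and Section 5 contains the proofs.

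## 2 MEAN SQUARE ERROR

Let $MSE(\varepsilon):=E[(\widehat{IV}_n(\varepsilon)-IV)^2]$. We model leverage by splitting $W$, as proposed in [8, Section 6].

**A1.** The processes $\sigma$ and $J$ are adapted to a filtration $(\mathcal G_t)$ satisfying the usual conditions. We have $W=\rho B+\sqrt{1-\rho^2}\,W'$, where $|\rho|<1$, $B$ is a $(\mathcal G_t)$-Brownian motion, and $W'$ is a Brownian motion independent of $\mathcal G:=\mathcal G_T$. The paths of $\sigma$ are càdlàg, bounded away from $0$, and of finite $p$-variation on $[0,T]$ for some $p<\infty$.

The variation condition holds for all semimartingales and all Hölder continuous processes.

**A2.** One of the following holds, with $\alpha$ progressively measurable and locally bounded.

* **(FA)** $J_t=\int_0^t\alpha_sds+\sum_{k\le N_t}\gamma_k$, where $N$ is a non-explosive counting process and $\gamma_k\ne0$. We then set $Y:=0$, $\ell:\equiv1$ and $\Gamma:=1/2$.
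* **(IA)** $J$ is an Itô semimartingale with characteristics $(\alpha_tdt,0,F_t(dz)dt)$ relative to the truncation $z\mathbf 1_{\{|z|\le1\}}$. There are $Y\in(0,2)$, a positive continuous function $\ell$ slowly varying at $0$, and a locally bounded process $K_t$ such that
$$F_t(|z|>x)\le K_t\,x^{-Y}\ell(x)\quad(0<x\le1),\qquad \lim_{x\to0}\frac{F_t(|z|>x)}{x^{-Y}\ell(x)}=\lambda_t,$$
with $\Lambda:=\int_0^T\lambda_tdt>0$ a.s. We then set $\Gamma:=Y\Lambda/(2-Y)$.

**Notation.** We write $L:=\log(1/h)$, $U(x):=x^{2-Y}\ell(x)$, $\bar\sigma:=\sup_{t<T}\sigma_t$, and
$$m(w):=\int_0^T\exp\Big\{-\frac w2\Big(\frac{\bar\sigma^2}{\sigma_t^2}-1\Big)\Big\}dt.$$
The function $m$ is nonincreasing, and $\log m(w)=o(w)$ as $w\to\infty$. The letter $Z$ denotes a standard normal variable. Limits are taken as $n\to\infty$ unless stated otherwise.

Given a threshold $\varepsilon$, put $w:=\varepsilon^2/(\bar\sigma^2h)$. Our main expansion is
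$$w-2\log m(w)=(2-Y)L+(Y-1)\log\big((2-Y)L\big)+2\log\frac{\sqrt{2/\pi}\;\bar\sigma^{Y}}{\Gamma\,\ell(\sqrt{hL})}+o_P(1).\tag{3}$$
The left side has derivative at least $1$ in $w$, so (3) determines $w$ up to $o_P(1)$. In particular $w/L\to2-Y$.

### 2.1 When $X$ is additive

**A3.** The processes $\sigma$, $1/\sigma$, $|\alpha|$, the $p$-variation of $\sigma$ and, under (IA), $K_t$ are bounded by a constant $K$.

**A4.** We have $\rho=0$. The processes $\sigma$ and $\alpha$ and the jump compensator $F_t(dz)dt$ are deterministic. Under (FA), $F_t(\mathbb R)\le K$.

**Theorem 1.** *Under A1–A4, for large $n$ the MSE has a unique minimizer $\varepsilon^\star$. It satisfies (3), so that $\varepsilon^\star\sim\sqrt{(2-Y)\bar\sigma^2hL}$. Moreover $MSE(\varepsilon^\star)\sim2h\int_0^T\sigma_t^4dt$.*

**Remark 1.** For constant $\sigma$ we have $m\equiv T$. Theorem 1 then contains Propositions 1 and 2 of [8], and (3) reduces to formula (3.5) of [6] in the model considered there. No density of the jump sizes is needed.

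One might expect that the supremum appears only because a single threshold is used for all the increments. This is not the case.

**Corollary 1.** *Under A1–A4, the MSE of $\sum_if_{\varepsilon_i}(\Delta_iX)$ attains its minimum over $(\varepsilon_1,\dots,\varepsilon_n)\in[0,\infty)^n$. Every minimizer satisfies $\varepsilon_i\sim\sqrt{(2-Y)\bar\sigma^2hL}$, uniformly in $i$.*

**Remark 2.** It is conjectured in [4, Remark 3.7] that, under finite activity, the local thresholds $(2hL\sup_{[t_{i-1},t_i)}\sigma^2)^{1/2}$ are MSE optimal to first order. Read like (2), as a statement about the minimizers, the conjecture fails for nonconstant deterministic $\sigma$. We do not claim that the local choice increases the leading term of the MSE.

### 2.2 Stochastic volatility

The next condition ensures that leverage does not interfere with the bias due to the jumps.

**A5.** Either $\rho=0$; or $Y>1$; or $Y=1$, $\ell\equiv1$ and each $F_t$ is symmetric.

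**Theorem 2.** *Assume A1, A2 (IA), A3 and A5, and let $\sigma_*$ be the essential supremum of the random variable $\bar\sigma$. For large $n$ the MSE attains its minimum, and every minimizer satisfies $\varepsilon^\star\sim\sqrt{(2-Y)\sigma_*^2hL}$.*

The MSE is thus governed by the largest volatility that the model can produce, however unlikely that level is. This is a reason to prefer the conditional criterion.

### 2.3 When $X$ is an arbitrary Lévy process

We now drop A2. Let $\nu$ be the Lévy measure, and let $\beta:=\inf\{r\ge0:\int_{|z|\le1}|z|^r\nu(dz)<\infty\}\in[0,2]$ be the Blumenthal–Getoor index. The MSE has a unique minimizer $\varepsilon^\star$ by [8, Theorem 2]; see also (4) below.

**Theorem 3.** *For every Lévy process with $\sigma>0$,*
$$\liminf_{n\to\infty}\frac{(\varepsilon^\star)^2}{\sigma^2hL}=2-\beta,\qquad\text{and}\qquad\varepsilon^\star=O(h^{1/(2+r)})\ \text{ for all }r>\beta.$$
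*For each $\beta\in(0,2)$ there is a symmetric Lévy process of index $\beta$, with $\sigma>0$, such that $\limsup_n\varepsilon^\star h^{-1/(2+\beta)}>0$.*

Both bounds are therefore sharp, and (2) cannot hold without some regularity of $\nu$.

## 3 CONDITIONAL MEAN SQUARE ERROR

Let $cMSE(\varepsilon):=E[(\widehat{IV}_n(\varepsilon)-IV)^2\mid\mathcal G]$. This equals the criterion $E[\,\cdot\mid\sigma,J]$ of [8] when $\rho=0$. It also does so when $B$ can be recovered from the path of $\sigma$, as in the Heston model. The cMSE always attains its minimum, and $\bar\varepsilon$ denotes any minimizer. Assumption A3 is not needed in this section.

### 3.1 Asymptotic behavior of $\bar\varepsilon$

**Theorem 4.** *Assume A1, A2 and A5. With probability tending to one, $\bar\varepsilon$ is unique. It satisfies (3), so that*
$$\frac{\bar\varepsilon}{\sqrt{(2-Y)\bar\sigma^2hL}}\xrightarrow{P}1.$$
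*Moreover $cMSE(\bar\varepsilon)/h\xrightarrow{P}2(1-\rho^4)\int_0^T\sigma_t^4dt$.*

The case (FA) with $\rho=0$ and constant $\sigma$ gives Corollary 3 of [8]. For a diffusive volatility, the term $\log m(w)$ changes the coefficient of $\log L$.

**Corollary 2.** *In Theorem 4, let $\ell\equiv1$ and $d\sigma_t=\tilde\alpha_tdt+\tilde\sigma_td\tilde B_t$. Here $\tilde B$ is a $(\mathcal G_t)$-Brownian motion, $\tilde\alpha$ is locally bounded, and $\tilde\sigma$ is adapted, continuous and never zero. Then*
$$\frac{\bar\varepsilon^2}{\bar\sigma^2h}=(2-Y)L+(Y-5)\log L+O_P(1).$$

This covers the Heston model under the Feller condition. For constant volatility the coefficient is $Y-1$.

**Remark 3.** The minimal risks in Theorems 1 and 4 are of order $h$ even for $Y>1$, because the lost Brownian variance cancels the retained jumps. This does not conflict with the minimax bounds of [12], since the optimal threshold depends on unknown quantities. We do not claim this rate for thresholds that merely satisfy (3).

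### 3.2 Leverage and jumps of finite variation

Under leverage the conditional bias contains the term
$$S_n:=\rho^2\Big(\sum_{i=1}^n\Big(\int_{t_{i-1}}^{t_i}\sigma_tdB_t\Big)^2-IV\Big).$$
By the central limit theorem for realized variance [11, Theorem 5.4.2], $h^{-1/2}S_n$ converges stably in law to $\rho^2(2\int_0^T\sigma_t^4dt)^{1/2}Z$, with $Z$ independent of $\mathcal G$. For $Y<1$ this term is larger than the jump bias at the threshold (2), and its sign decides the optimum.

**Theorem 5.** *Assume A1 and A2, with $\rho\ne0$ and $0\le Y<1$. The events $\{S_n>0\}$ and $\{S_n<0\}$ both have probability tending to $1/2$.*

1. *On $\{S_n>0\}$ we have $\bar\varepsilon=(1+o_P(1))\sqrt{\bar\sigma^2hL}$. More precisely, $w=\bar\varepsilon^2/(\bar\sigma^2h)$ satisfies*
$$w-2\log m(w)=\log L+2\log\big(\sqrt{2/\pi}\,\bar\sigma^2/S_n\big)+o_P(1).$$
2. *On $\{S_n<0\}$ we have $\Gamma U(\bar\varepsilon)=(1+o_P(1))|S_n|$. Hence $\bar\varepsilon=h^{1/(4-2Y)+o_P(1)}$.*
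3. *Under (IA), $cMSE(\bar\varepsilon)=2(1-\rho^4)h\int_0^T\sigma_t^4dt+o_P(h)$. Under (FA) the same holds with the additional term $S_n^2\mathbf 1_{\{S_n<0\}}$.*

**Remark 4.** The proof shows that the cMSE at the threshold $\sqrt{(2-Y)\bar\sigma^2hL}$ equals $S_n^2+2(1-\rho^4)h\int_0^T\sigma_t^4dt+o_P(h)$. Under (IA), its ratio to the minimum converges in law to $1+\rho^4Z^2/(1-\rho^4)$. The loss is of first order, but it is small for moderate $\rho$.

## 4 Conclusions

Under stochastic volatility, the cMSE optimal threshold is determined by the supremum of the volatility path and by the time spent near it. Leverage leaves its expansion unchanged when $Y>1$, and produces two random regimes when $Y<1$.

Some cases are not covered. For the cMSE these include infinite activity of index $0$, and leverage at $Y=1$ outside A5. For the MSE with random characteristics we need bounded coefficients, (IA) and A5. The thresholds studied here depend on unknown quantities, and we have not considered their estimation.

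## 5 Appendix: proofs

**Conventions.** Let $\mathcal H$ be the trivial $\sigma$-field for Theorems 1 and 3 and Corollary 1, and let $\mathcal H=\mathcal G$ otherwise. Put $\mathcal R(\varepsilon):=E[(\widehat{IV}_n(\varepsilon)-IV)^2\mid\mathcal H]$.

Except for Theorem 3, we assume A1–A3. For Section 3 this follows by localization. Take a $(\mathcal G_t)$-stopping time $\tau$ before which the quantities in A3 are bounded, stop $J$ at $\tau$, and set $\sigma=1$ from $\tau$ on. The cMSE is unchanged on $\{\tau>T\}\in\mathcal G$, whose probability can be made arbitrarily close to one. Off this event $\Lambda$ may vanish, but the lemmas and propositions below do not use $\Lambda>0$.

We write $E_{i-1}$ for conditioning on $\mathcal G_{t_{i-1}}\vee\sigma(W'_s:s\le t_{i-1})$. Set
$$\xi_i:=\int_{t_{i-1}}^{t_i}\!\sigma dW,\quad\eta_i:=\Delta_iJ,\quad\mu_i:=\rho\int_{t_{i-1}}^{t_i}\!\sigma dB,\quad s_i^2:=(1-\rho^2)\int_{t_{i-1}}^{t_i}\!\sigma^2dt,$$
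and $\delta:=\sqrt h/L$, $\mathcal N(x):=x^{-Y}\ell(x)$. Constants $C$ may change from line to line. For Karamata's theorem and Potter's bounds see [2].

**The first order condition** (from [8, Theorem 1]). Given $\mathcal H$, the increments are independent. The density $p_i$ of $\Delta_iX$ is a location mixture of normal densities with variance $s_i^2$. Let
$$a_i(\varepsilon):=p_i(\varepsilon)+p_i(-\varepsilon),\qquad b_i(\varepsilon):=\int_0^\varepsilon x^2a_i(x)dx,\qquad\mathcal B:=\sum_ib_i-IV.$$
Then $\mathcal R=\mathcal B^2+\sum_i(\int_0^\varepsilon x^4a_idx-b_i^2)$, and so
$$\mathcal R'(\varepsilon)=2\varepsilon^2\sum_ia_i(\varepsilon)g_i(\varepsilon),\qquad g_i(\varepsilon):=\frac{\varepsilon^2}2+\mathcal B(\varepsilon)-b_i(\varepsilon).\tag{4}$$
Each $g_i$ increases strictly from $-IV$ to $\infty$, and so has a unique root $\varepsilon^{(i)}$. Hence minimizers exist, and all positive critical points lie between the smallest and the largest $\varepsilon^{(i)}$. Since $0\le b_i\le\varepsilon^2$, at a critical point we have
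$$\min_ig_i\le0\le\max_ig_i,\qquad|\mathcal B|\le\varepsilon^2/2,\qquad\max_i|g_i|\le\max_ib_i.\tag{5}$$

**The discarded Brownian variance.** Define
$$\psi(v):=E[Z^2;|Z|>v],\qquad\Psi(s,x):=s^2\psi\Big(\frac x{s\sqrt h}\Big),\qquad D(\varepsilon):=\int_0^T\Psi(\sigma_t,\varepsilon)dt.$$
By right continuity, $\{t:\sigma_t>\bar\sigma-\theta\}$ has positive measure for each $\theta>0$. Thus $\log m(w)=o(w)$, and the integral defining $m(w)$ concentrates on these sets. Since $\psi(v)\sim\sqrt{2/\pi}\,ve^{-v^2/2}$, we get, path by path,
$$D(\varepsilon)\sim\sqrt{2/\pi}\;\bar\sigma^2\sqrt w\,e^{-w/2}m(w)\qquad\text{as }w=\varepsilon^2/(\bar\sigma^2h)\to\infty.\tag{6}$$
Also $0\le-(\log\psi)'(v)\le v$. Hence, for $s,s'\in[1/K,K]$ and $x,x'=O(\sqrt{hL})$,
$$\Psi(s',x')=(1+O(L^{-1/2}))\Psi(s,x)\qquad\text{if }|s-s'|\le L^{-2},\ |x-x'|\le3\delta.\tag{7}$$
Call $i$ *bad* if $\sigma$ oscillates by more than $L^{-2}$ on $[t_{i-1},t_i]$, and *good* otherwise. There are at most $CL^{2p}$ bad indices.

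**Lemma 1.** *There are $q<\infty$ and variables $R_n$ with $\|R_n\|_2\le ChL^q$ such that, simultaneously for all $\varepsilon\ge\sqrt h$ and all $z_1,\dots,z_n\in[-\delta,\delta]$,*
$$\Big|\sum_i(\xi_i+z_i)^2\mathbf 1_{\{|\xi_i+z_i|>\varepsilon\}}-D(\varepsilon)\Big|\le CL^{-1/2}D(\varepsilon)+R_n.$$

**Proof.** Let $\zeta_i:=\sigma_{t_{i-1}}\Delta_iW$ and $x^*:=10K\sqrt{hL}$. A continuous martingale $M$ started at $0$ satisfies $P(|M_t|>x,\langle M\rangle_t\le v)\le2e^{-x^2/2v}$. So, off an event of probability $O(h^{20})$, we have $|\xi_i|\vee|\zeta_i|\le x^*$ for all $i$, and $|\xi_i-\zeta_i|\le\delta$ for all good $i$.

Let $\Sigma(x):=\sum_i\zeta_i^2\mathbf 1_{\{x<|\zeta_i|\le x^*\}}$. Its compensator is $\bar\Sigma(x)=h\sum_i\Psi(\sigma_{t_{i-1}},x)+O(h^{20})$. For adapted $y_i\in[0,1]$ and $|\kappa|\le1$, the bound $e^{\kappa y}\le1+(\kappa+\kappa^2)y$ on $[0,1]$ gives
$$E\exp\Big\{\kappa\sum_iy_i-(\kappa+\kappa^2)\sum_iE_{i-1}y_i\Big\}\le1.$$
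Apply this to the summands of $\Sigma(x)/(x^*)^2$, with $\kappa=\pm L^{-1/2}$. Off a further event of probability $O(L^{3/2}e^{-L^2})$,
$$|\Sigma(x)-\bar\Sigma(x)|\le L^{-1/2}\bar\Sigma(x)+ChL^{7/2}\qquad\text{for all }x\in\delta\mathbb N\cap[0,2x^*].$$

Work off both events, and let $\sqrt h\le\varepsilon\le\frac32x^*$. Choose grid points $x_\pm$ with $2\delta\le\pm(x_\pm-\varepsilon)\le3\delta$. For good $i$, the $i$th summand in the lemma lies between
$$(1-C/L)\,\zeta_i^2\mathbf 1_{\{|\zeta_i|>x_+\}}\qquad\text{and}\qquad(1+C/L)\,\zeta_i^2\mathbf 1_{\{|\zeta_i|>x_-\}}.$$
Bad indices contribute $O(hL^{2p+1})$ to each sum involved and to $D$. The claim now follows from (7). For $\varepsilon>\frac32x^*$, the sum vanishes and $D(\varepsilon)=O(h^{20})$.

On the exceptional events, the left side is at most $C(1+\sum_i\xi_i^2)$, which has bounded fourth moment. These events therefore contribute $O(h^5)$ to $\|R_n\|_2$. ∎

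**The jumps.** Under (IA), for $x\le1$, decompose $J$ into three parts:

* the drift with rate $\alpha_t^x:=\alpha_t-\int_{x<|z|\le1}zF_t(dz)$;
* the compensated sum $M^x$ of the jumps of size at most $x$;
* the larger jumps, counted by $N^x$.

Karamata's theorem gives $\int(z^2\wedge x^2)F_t(dz)\le CU(x)$, and $|\alpha_t^x|\le C_\theta(1+x^{1-Y-\theta})$ for each $\theta>0$. For $Y>1$ it gives $|\alpha^x_t|\le Cx\mathcal N(x)$.

If $x=x_n\to0$ and $x\ge\delta$, then $h\le x^{2-\theta}$ eventually, for each $\theta\in(0,1)$. Hence
$$h\mathcal N(x)\to0,\qquad h\sup_{t,\omega}|\alpha_t^x|^2=o(U(x)).\tag{8}$$
Define
$$\chi_i(x):=\Big(\Delta_iM^x+\int_{t_{i-1}}^{t_i}\alpha_t^xdt\Big)^2+x^2\Delta_iN^x\ \ge\ \eta_i^2\wedge x^2.$$

**Lemma 2.** *Under (IA), for such sequences $x$, we have $E_{i-1}[\chi_i(x)e^{|\xi_i|/\sqrt h}]\le ChU(x)$. The same bound holds with $t_i$ replaced by any earlier time in the interval.*

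**Proof.** The variable $e^{\pm\xi_i/\sqrt h}$ is at most $e^{K^2/2}$ times the stochastic exponential of $\pm h^{-1/2}\int_{t_{i-1}}^\cdot\sigma dW$. Use this continuous martingale as a density. By Girsanov's theorem, the jump compensator is unchanged, and $M^x$ remains a martingale with the same predictable bracket. By (8), the conditional expectation of $\chi_i(x)$ under the new measure is at most $ChU(x)$. ∎

From now on $u=u_n\to0$ is deterministic with $u\ge\sqrt{hL}$. We put $I_n:=[u/A,Au]$, where $A>1$ is fixed but arbitrary. Under (IA) we have $u^2=o(U(u))$, and $hL^q=o(U(u))$ for every $q$.

The next law of large numbers is of a familiar type (compare [1, 15]). We need it uniformly in the threshold and in quadratic mean.

**Lemma 3.** *Under (IA), $V(x):=\sum_if_x(\eta_i)$ satisfies $\|\sup_{x\in I_n}|V(x)-\Gamma U(x)|\,\|_2=o(U(u))$.*

**Proof.** Let $G\in C_c^\infty(\mathbb R)$ be even with $G(0)=0$, and put $G_u(z):=u^2G(z/u)$. For $s\in(t_{i-1},t_i]$ write $J^*_s:=J_{s-}-J_{t_{i-1}}$. Itô's formula gives
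$$\sum_iG_u(\eta_i)-\sum_{s\le T}G_u(\Delta J_s)=\int_0^TG_u'(J^*_s)\,(\alpha_s^uds+dM_s^u)+\sum_{s\le T}\Theta(J_s^*,\Delta J_s),$$
where $\Theta(x,z):=G_u(x+z)-G_u(x)-G_u(z)-G_u'(x)z\mathbf 1_{\{|z|\le u\}}$. By Taylor's formula,
$$|G_u'(x)|\le C(|x|\wedge u),\qquad|\Theta(x,z)|\le Cu^{-1}(|x|\wedge u)(z^2\wedge u^2).$$
Lemma 2 gives $E[(J_s^*)^2\wedge u^2]\le ChU(u)$. So the drift, martingale and jump terms on the right have first absolute moments at most
$$C\sqrt{hU(u)}\,\sup|\alpha^u|,\qquad C\sqrt h\,U(u),\qquad C\sqrt{h\mathcal N(u)}\,U(u).$$
All three are $o(U(u))$ by (8).

The sum $\sum_sG_u(\Delta J_s)$ differs from its compensator by a variable with second moment at most $Cu^2U(u)=o(U(u)^2)$. The compensator divided by $U(u)$ is
$$\int_0^T\!\!\int_0^\infty G'(r)\frac{F_t(|z|>ur)}{\mathcal N(u)}\,dr\,dt\ \longrightarrow\ \Lambda\int_0^\infty G(r)\,Yr^{-1-Y}dr,$$
by Potter's bounds and dominated convergence.

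Approximating $f_c$ from above and below by such functions $G$, we get $V(cu)/U(u)\to\Gamma c^{2-Y}$ in probability for each $c>0$. By monotonicity, the convergence is locally uniform in $c$.

Finally, $V(Au)\le A^2\sum_i\eta_i^2\wedge u^2$. This sum has compensator at most $CU(u)$, and its martingale part has second moment $o(U(u)^2)$. Hence $(V(Au)/U(u))^2$ is uniformly integrable, and the lemma follows. ∎

**Proposition 1.** *Assume (IA). Let $y:=(u\sqrt h)^{1/2}$ and $d_i:=\int_{t_{i-1}}^{t_i}\alpha_t^ydt$. There are variables $R_n$ with $\|R_n\|_2=o(U(u))$ such that, for all $\varepsilon\in I_n$,*
$$\Big|\widehat{IV}_n(\varepsilon)-\sum_i(\xi_i^2+2\xi_id_i)-\Gamma U(\varepsilon)+D(\varepsilon)\Big|\le CL^{-1/2}D(\varepsilon)+R_n.$$

**Proof.** Put $v:=u/\sqrt h\ge\sqrt L$, so that $y/\sqrt h=u/y=\sqrt v\to\infty$. Take $n$ so large that $2y<u/A$. With $z_i:=\eta_i\mathbf 1_{\{|\eta_i|\le\delta\}}$, define $r_i$ by
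$$f_\varepsilon(\xi_i+\eta_i)=\xi_i^2-(\xi_i+z_i)^2\mathbf 1_{\{|\xi_i+z_i|>\varepsilon\}}+f_\varepsilon(\eta_i)+2\xi_i\eta_i\mathbf 1_{\{|\eta_i|\le y\}}+r_i.$$
Lemmas 1 and 3 handle the sums of the second and third terms.

Call an adapted array $\upsilon_i$ *negligible* if $|E_{i-1}\upsilon_i|\le h\,o(U(u))$, with a deterministic bound uniform in $i$, and $\sum_iE\upsilon_i^2=o(U(u)^2)$. Doob's decomposition then gives $\|\sum_i\upsilon_i\|_2=o(U(u))$.

*The remainder.* If $|\eta_i|\le\delta$, then $r_i=0$. Otherwise there are four cases.

* If $|\xi_i|>y$, then $|r_i|\le2\varepsilon^2+2y|\xi_i|$.
* If $|\xi_i|\le y$ and $|\eta_i|\le\varepsilon-y$, then $r_i=2\xi_i\eta_i\mathbf 1_{\{|\eta_i|>y\}}$.
* If $|\xi_i|\le y$ and $|\eta_i|>\varepsilon+y$, then $r_i=-\xi_i^2$.
* In the remaining case, $|r_i|\le2\varepsilon^2\le8\eta_i^2$.

Therefore $\sum_i|r_i|\le8(V(\varepsilon+y)-V(\varepsilon-y))+C\sum_i(\upsilon_i+\upsilon_i')$, where
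$$\upsilon_i:=u^2\frac{|\xi_i|}{\sqrt h}\mathbf 1_{\{|\xi_i|>y,\,|\eta_i|>\delta\}},\qquad\upsilon_i':=\frac{|\xi_i|}y(\eta_i^2\wedge u^2).$$
By Lemma 3, the supremum over $I_n$ of the first term is $o(U(u))$ in quadratic mean. For $k=1,2$, Lemma 2 gives
$$E_{i-1}\upsilon_i^k\le Chu^{2k}e^{-\sqrt v/2}\mathcal N(\delta),\qquad E_{i-1}(\upsilon_i')^k\le Chu^{2k-2}v^{-k/2}U(u).$$
Since $\mathcal N(\delta)\le C(u/\delta)^2\mathcal N(u)\le Cv^6\mathcal N(u)$, both arrays are negligible.

*The cross term.* Let $c_i:=\xi_i(\eta_i\mathbf 1_{\{|\eta_i|\le y\}}-d_i)$. Distinguishing the cases $\Delta_iN^y=0$ and $\Delta_iN^y\ge1$, we find
$$|\eta_i\mathbf 1_{\{|\eta_i|\le y\}}-\Delta_iM^y-d_i|\le2\chi_i(y)/y.$$
By orthogonality, $E_{i-1}[\xi_i\Delta_iM^y]=0$. Lemma 2 and (8) then give $|E_{i-1}c_i|\le Chv^{-1/2}U(y)$ and $Ec_i^2\le Ch^2U(y)$. As $U(y)\le CU(u)$, the array $c_i$ is negligible. ∎

**Proposition 2.** *Suppose that A5 holds and $u=\sqrt{hL}$. Alternatively, suppose that $\rho\ne0$, $Y<1$, and either $u=\sqrt{hL}$ or $U(u)=\sqrt h$. Put $e_n:=U(u)+|\rho|\sqrt h$. Uniformly in $i$ and $\varepsilon\in I_n$,*
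$$g_i(\varepsilon)=S_n+\Gamma U(\varepsilon)-(1+o_P(1))D(\varepsilon)+o_P(e_n),\qquad b_i(\varepsilon)=o_P(e_n),\tag{9}$$
$$\mathcal R(\varepsilon)=\mathcal B(\varepsilon)^2+2(1-\rho^4)h\int_0^T\sigma_t^4dt+o_P(h).\tag{10}$$
*Under A5 and (IA) there are also variables $R_n$ with $\|R_n\|_2=o(U(u))$ such that, on $I_n$,*
$$|\mathcal B(\varepsilon)-\Gamma U(\varepsilon)+D(\varepsilon)|\le CL^{-1/2}D(\varepsilon)+R_n.\tag{11}$$

**Proof.** *Case (IA).* Here $b_i\le\varepsilon^2=o(U(u))$. The quantities $\Gamma$, $D$ and $d_i$ are $\mathcal H$-measurable, and
$$E\Big[\sum_i(\xi_i^2+2\xi_id_i)\,\Big|\,\mathcal H\Big]=IV+S_n+2\sum_i\mu_id_i.$$
Condition Proposition 1 on $\mathcal H$, first for rational $\varepsilon$ and then for all $\varepsilon$ by continuity. It remains to bound the last two terms, which vanish if $\rho=0$.

In general $\|S_n\|_2\le C\sqrt h$ and $\|\sum_i\mu_id_i\|_2\le C\sqrt h\sup|\alpha^y|$. If $Y>1$, the second bound is at most $C(\sqrt h/y)U(y)$, and $\sqrt h=o(U(u))$. In the symmetric case $Y=1$, we have $\alpha^y=\alpha$ and $U(u)=\sqrt{hL}$. This proves (11) and (9) under A5.

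If $Y<1$, then $\alpha^y$ converges uniformly to a bounded process $\alpha^0$. For any bounded progressively measurable $\alpha'$,
$$\Big\|\sum_i\mu_i\int_{t_{i-1}}^{t_i}\alpha'_tdt\Big\|_1\le C\sqrt h\,\Big(E\int_0^T\alpha_t'^2dt\Big)^{1/2}.$$
For a bounded adapted step process with deterministic breakpoints, the left side is $O(h)$, because all but boundedly many terms are martingale differences. Approximating $\alpha^0$ by such processes gives $\sum_i\mu_id_i=o_P(\sqrt h)$, and (9) follows.

*Case (FA).* Put $d_i:=\int_{t_{i-1}}^{t_i}\alpha_tdt$ and $\mathcal J:=\{i:\Delta_iN\ge1\}$. Let $b_i^0:=E[f_\varepsilon(\xi_i+d_i)\mid\mathcal H]$.

First let $\mathcal H=\mathcal G$. Then $b_i=b_i^0$ for $i\notin\mathcal J$. For $i\in\mathcal J$, the increments $|\eta_i|$ are eventually bounded below by a positive random variable. Since $\sum_iE[\xi_i^8\mid\mathcal G]=O_P(h^3)$, Markov's inequality gives $b_i=O_P(h^3)$ for these $i$. The same moment bound gives $\max_ib_i^0=O_P(h^{3/4})$. When $\rho=0$ we have directly $\max_ib_i^0=O(h)$.

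Next let $\mathcal H$ be trivial. Then
$$b_i=b_i^0P(i\notin\mathcal J)+E[f_\varepsilon(\Delta_iX);i\in\mathcal J]=O(h).$$
The last expectations sum to at most $A^2u^2E\#\{i\in\mathcal J:|\Delta_iX|\le Au\}$. This is $o(u^2)$ by dominated convergence, because the count is at most $N_T$ and tends to $0$ a.s.

In both situations $\max_ib_i=o_P(e_n)$ and $\sum_ib_i=\sum_ib_i^0+o_P(e_n)$. Since $\varepsilon^2/2=\Gamma U(\varepsilon)$, it suffices to prove
$$\sum_ib_i^0-IV=S_n-(1+o_P(1))D(\varepsilon)+o_P(e_n).$$
For $\rho\ne0$ this follows from Lemma 1 with $z_i=d_i$, together with $\sum_i\mu_id_i=o_P(\sqrt h)$. For $\rho=0$,
$$b_i^0=s_i^2+d_i^2-E[(s_iZ+d_i)^2;|s_iZ+d_i|>\varepsilon],$$
where the expectation is over $Z$. For good $i$, (7) shows that this expectation is $(1+o(1))\int_{t_{i-1}}^{t_i}\Psi(\sigma_t,\varepsilon)dt$. For bad $i$, both quantities are $O(h^{1+c})$ for some $c>0$. The total additive error is $O(h)=o(u^2)$, as required.

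*Proof of (10).* Considering separately $|\xi|>\varepsilon/2$ and $|\xi|\le\varepsilon/2$ gives
$$(f_\varepsilon(\xi+\eta)-\xi^2)^2\le C\xi^4\mathbf 1_{\{|\xi|>\varepsilon/2\}}+C\varepsilon^2(\eta^2\wedge\varepsilon^2).$$
Apply this to $(\xi_i,\eta_i)$, take the supremum over $I_n$, and sum over $i$. Under (IA) the expectation is at most $o(h)+Cu^2U(u)=o(h)$. Under (FA) the conditional expectation of the sum over $i\notin\mathcal J$ is $o_P(h)$.

The indices in $\mathcal J$ contribute a further $O_P(u^4)$, which is $o_P(h)$ if $u=\sqrt{hL}$. If $u=h^{1/4}$, then for these finitely many indices the conditional variances of $f_\varepsilon(\Delta_iX)$ and $\xi_i^2$ are both $o_P(h)$, by the moment bounds above.

By the triangle inequality for standard deviations, $\mathcal R-\mathcal B^2$ therefore differs by $o_P(h)$ from
$$\sum_i\operatorname{Var}(\xi_i^2\mid\mathcal H)=\sum_i(4\mu_i^2s_i^2+2s_i^4).$$
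Replace $s_i^2$ by $(1-\rho^2)\sigma_{t_{i-1}}^2h$ and $\mu_i^2$ by $E_{i-1}\mu_i^2$, at a total cost of $o_P(h)$. The resulting Riemann sum gives (10), since $4\rho^2(1-\rho^2)+2(1-\rho^2)^2=2(1-\rho^4)$. ∎

**Proof of Theorems 1 and 4.** Take $u=\sqrt{hL}$ and $A$ large. Under A5 we have $S_n=o_P(U(u))$ and $e_n=O(U(u))$.

At $\varepsilon^2=c\bar\sigma^2hL$ we have $D=h^{c/2+o(1)}$ by (6), while $U=h^{1-Y/2+o(1)}$. By (9), with probability tending to one, all the $g_i$ are negative there if $c<2-Y$ and positive if $c>2-Y$. So $w/L\to2-Y$ in probability, uniformly over the roots $\varepsilon^{(i)}$ and the critical points.

At a critical point, (5) and (9) give $D(\varepsilon)=(1+o_P(1))\Gamma U(\varepsilon)$. Insert (6) and
$$U(\varepsilon)\sim(\bar\sigma^2hw)^{1-Y/2}\ell(\sqrt{hL}),$$
and take logarithms. This yields (3). The minimal risk follows from (10) and $|\mathcal B|\le\varepsilon^2/2$.

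For uniqueness, let $\mathcal A:=\sum_ia_i$, so that $\mathcal B'=\varepsilon^2\mathcal A$. Each $p_i$ is a mixture of normal densities with variance of order $h$. Splitting the mixture according to whether the distance to the mean exceeds a large multiple of $\sqrt{hL}$ gives
$$a_i\le Ch^{-1/2},\qquad|a_i'|\le C\sqrt{L/h}\;a_i+h^{10}.\tag{12}$$

Let $\varepsilon$ be a critical point and $\varepsilon':=\varepsilon+\sqrt{h/L}$. Passing from $\varepsilon$ to $\varepsilon'$ increases $w$ by at least $2\sqrt{w/L}/\bar\sigma$. By (6) and the monotonicity of $m$, the ratio $D(\varepsilon')/D(\varepsilon)$ stays below a constant smaller than one. Also $\varepsilon'^2-\varepsilon^2=O(h)=o(U(u))$. Hence (9) gives
$$\mathcal B(\varepsilon')-\mathcal B(\varepsilon)\ge cU(u)$$
for all critical points simultaneously, with probability arbitrarily close to one if $c>0$ is small and $n$ is large.

Thus $\mathcal A\ge c'\mathcal N(u)\sqrt{L/h}$ at some point of $[\varepsilon,\varepsilon']$. By (12) and Gronwall's lemma, the same holds at $\varepsilon$ with a smaller constant. With $b^*:=\max_ib_i$, (5) and (12) give
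$$\Big(\sum_ia_ig_i\Big)'=\sum_ia_i'g_i+\sum_ia_i\big(\varepsilon+\varepsilon^2(\mathcal A-a_i)\big)\ge\mathcal A\Big(\varepsilon^2(\mathcal A-Ch^{-1/2})-Cb^*\sqrt{L/h}\Big)-nh^{10}b^*.$$
Here $\mathcal A\gg h^{-1/2}$, $\varepsilon^2\mathcal A\ge c''U(u)\sqrt{L/h}$ and $b^*=o_P(U(u))$. So the derivative is positive at every zero of $\sum_ia_ig_i$, and there is only one zero. ∎

**Proof of Theorem 5.** By the central limit theorem quoted before the statement, $P(\pm S_n>0)\to1/2$, and $|S_n|/\sqrt h$ is tight in $(0,\infty)$.

First take $u=\sqrt{hL}$. Then $U(u)=o(\sqrt h)$, and (9) reads
$$g_i=S_n-(1+o_P(1))D+o_P(\sqrt h).$$
On $\{S_n>0\}$ the preceding sign argument gives $w/L\to1$ and $D(\bar\varepsilon)=(1+o_P(1))S_n$. Together with (6), this proves part 1.

Next take $u\to0$ with $U(u)=\sqrt h$. Then $u=h^{1/(4-2Y)+o(1)}$, so $D(u/A)=o(\sqrt h)$, and (9) reads
$$g_i=S_n+\Gamma U(\varepsilon)+o_P(\sqrt h).$$
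On $\{S_n<0\}$ all the $g_i$ change sign inside $I_n$, except on an event whose probability is small when $A$ and $n$ are large. Part 2 follows from (5).

For part 3 use (10). By (5), $\mathcal B(\bar\varepsilon)^2\le\bar\varepsilon^4/4$, which is $o_P(h)$ except under (FA) on $\{S_n<0\}$. In that case (9) gives $\mathcal B(\bar\varepsilon)=S_n+o_P(\sqrt h)$. ∎

**Proof of Theorem 2.** Here $MSE=E\mathcal R$, which is continuous in $\varepsilon$. We use two inequalities for $\varepsilon\le\varepsilon'$. Put $P:=\mathcal B(\varepsilon')-\mathcal B(\varepsilon)\ge0$. Integrating (4) and using $|g_i(x)-\mathcal B(x)|\le x^2/2$ gives
$$|\mathcal R(\varepsilon')-\mathcal R(\varepsilon)-\mathcal B(\varepsilon')^2+\mathcal B(\varepsilon)^2|\le\varepsilon'^2P.\tag{13}$$
Next let $Q_i:=(f_{\varepsilon'}-f_\varepsilon)(\Delta_iX)\ge0$. Since $Q_if_\varepsilon(\Delta_iX)=0$, conditional independence gives
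$$\begin{aligned}\mathcal R(\varepsilon')-\mathcal R(\varepsilon)&=E\Big[\Big(\sum_iQ_i\Big)^2\Big|\mathcal G\Big]+2\sum_iE[Q_i|\mathcal G]\,(\mathcal B(\varepsilon)-b_i(\varepsilon))\\&\ge P^2+2P(\mathcal B(\varepsilon)-\varepsilon^2)\ \ge\ -\big((\mathcal B(\varepsilon)-\varepsilon^2)^-\big)^2.\end{aligned}\tag{14}$$

Let $u=\sqrt{hL}$ and $\varepsilon_c:=\sqrt{c\sigma_*^2hL}$. For $c>2-Y$, the variable $D(\varepsilon_c)$ is bounded by a deterministic $o(U(u))$. So (11) gives
$$\mathcal B(\varepsilon_c)/U(u)\to\Gamma(c\sigma_*^2)^{1-Y/2}\quad\text{in quadratic mean.}$$
For $c<2-Y$, (6) and (11) give $\mathcal B(\varepsilon_c)/U(u)\to-\infty$ in probability on $\{(2-Y)\bar\sigma^2>c\sigma_*^2\}$. This event has positive probability.

Fix $0<c_1<2-Y<c_2<c_3$. By (13), $MSE(\varepsilon_{c_3})-MSE(\varepsilon_{c_2})$ is equivalent to a positive multiple of $U(u)^2$. By (14), $MSE(\varepsilon)\ge MSE(\varepsilon_{c_3})-o(U(u)^2)$ uniformly in $\varepsilon\ge\varepsilon_{c_3}$. For $\varepsilon\le\varepsilon_{c_1}$, (13) and the monotonicity of $\mathcal B$ give
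$$\mathcal R(\varepsilon)-\mathcal R(\varepsilon_{c_2})\ge\tfrac12\big(\mathcal B(\varepsilon_{c_1})^-\big)^2-2\mathcal B(\varepsilon_{c_2})^2-\varepsilon_{c_2}^4.$$
The expectation of the right side, divided by $U(u)^2$, tends to $+\infty$. So for large $n$ the minimum is attained, and only in $(\varepsilon_{c_1},\varepsilon_{c_3})$. Since $c_1$ and $c_3$ may be taken arbitrarily close to $2-Y$, the theorem follows. ∎

**Proof of Corollary 1.** As in (4), the $i$th partial derivative of the MSE is
$$2\varepsilon_i^2a_i(\varepsilon_i)\Big(\frac{\varepsilon_i^2}2+\sum_{j\ne i}b_j(\varepsilon_j)-IV\Big).$$
So the minimum is attained in $[0,\sqrt{2IV}]^n$, and every minimizer satisfies $\varepsilon_i^2=2(IV-\sum_{j\ne i}b_j(\varepsilon_j))^+$ for all $i$. Since $b_j(\varepsilon_j)\le E[(\Delta_jX)^2\wedge2IV]\le Ch$, we get $|\varepsilon_i^2-\varepsilon_j^2|\le Ch$.

If $\varepsilon_i$ is the largest coordinate, then $g_i(\varepsilon_i)\ge0$, so $\varepsilon_i\ge\varepsilon^{(i)}$. If it is the smallest, then likewise $\varepsilon_i\le\varepsilon^{(i)}$. By the proof of Theorem 1, the roots $\varepsilon^{(i)}$ are uniformly equivalent to $\sqrt{(2-Y)\bar\sigma^2hL}$. ∎

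**Proof of Corollary 2.** By (3), it suffices to show that $w^2m(w)$ is tight in $(0,\infty)$. Now $\bar\sigma^2/\sigma_t^2-1$ is comparable to $\bar\sigma-\sigma_t$, and $m$ is monotone. So it suffices to prove the same for
$$\lambda^2\int_0^Te^{-\lambda(\bar\sigma-\sigma_t)}dt,\qquad\text{with deterministic }\lambda\to\infty.$$
Tightness is preserved under absolutely continuous changes of measure. By localization, Girsanov's theorem and a time change with derivative bounded above and below, we may replace $\sigma$ by a Brownian motion on a random interval $[0,T']$.

Almost surely the maximum is not attained at the right endpoint. Indeed, $\theta^{-1/2}(\sigma_T-\sigma_{T-\theta s})_{s\le1}$ converges in law, as $\theta\to0$, to a Brownian motion times an independent nonzero factor. So for some rational $q<T'$ the maximum over $[q,T']$ is strictly smaller than the maximum over $[0,q]$. It is therefore enough to treat Brownian motion on each fixed interval $[0,q]$.

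Seen from its maximum, such a path consists of two rescaled Brownian meanders [5]. The law of the meander is absolutely continuous with respect to that of a three-dimensional Bessel process $\mathsf R$ on $[0,1]$ [10]. By scaling, $\lambda^2\int_0^1e^{-\lambda\mathsf R_s}ds$ converges in law to $\int_0^\infty e^{-\mathsf R_s}ds$, which lies in $(0,\infty)$ a.s. ∎

**Proof of Theorem 3.** Write $\xi:=\sigma W_h$, $\eta:=J_h$ and $b(\varepsilon):=Ef_\varepsilon(\xi+\eta)$. By (4), $\varepsilon^\star$ is the root of the increasing function
$$g(\varepsilon):=\varepsilon^2/2+(n-1)b(\varepsilon)-\sigma^2T.$$
Let $Q(x):=\int_{|z|\le x}z^2\nu(dz)$ and $\Phi(x):=\int(1\wedge z^2/x^2)\nu(dz)$. As $x\to0$, we have $x^2\Phi(x)\to0$ and $\limsup\log^+\Phi(x)/\log(1/x)=\beta$. By the Cauchy–Schwarz inequality, $|\alpha^x|^2\le C(1+\Phi(x))$.

*Lower bound.* We may assume $\beta<2$. Let $\beta<r<2$, $0<c<2-r$ and $\varepsilon^2=c\sigma^2hL$. Then $E[\eta^2\wedge h]\le Ch^{2-r/2}$, and
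$$\begin{aligned}b(\varepsilon)&\le E\big[(\xi+\eta)^2;|\eta|\le\sqrt h,\ |\xi|\le\varepsilon+\sqrt h\big]+\varepsilon^2P(|\eta|>\sqrt h)\\&\le\sigma^2h-h^{1+c/2+o(1)}+CLh^{2-r/2}.\end{aligned}$$
Thus $g(\varepsilon)<0$ for large $n$, and the lower limit is at least $2-\beta$.

*A bound on $g$ from below.* Let $\varepsilon\to0$ with $\varepsilon\gg\sqrt h$. Fix $\theta\in(0,1/4)$, and let $x\sim(1-2\theta)\varepsilon$. Put $\zeta:=M_h^x+h\alpha^x$ and $s^2:=E\zeta^2$, so that $hQ(x)\le s^2=o(h)$.

The first cumulant of $\zeta$ is at most $s$ in absolute value, and the $j$th is at most $x^{j-2}s^2$ for $j\ge2$. Hence $E\zeta^{2k+2}\le(1+o(1))x^{2k}s^2$ for each $k\ge1$. Markov's inequality with $k$ arbitrarily large gives $E[\zeta^2;|\zeta|>(1-\theta)\varepsilon]=o(s^2)$. Also $hP(|\zeta|>\theta\varepsilon)=o(s^2)$.

Restricting to the event that no jump exceeds $x$, and using the symmetry of $\xi$, we obtain
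$$b(\varepsilon)\ge(1-h\Phi(x))\,E[\xi^2+\zeta^2;|\xi|+|\zeta|\le\varepsilon].$$
Bound the $\xi^2$ term on $\{|\xi|\le(1-\theta)\varepsilon,|\zeta|\le\theta\varepsilon\}$, and the $\zeta^2$ term on $\{|\xi|\le\theta\varepsilon,|\zeta|\le(1-\theta)\varepsilon\}$. This gives
$$g(\varepsilon)\ge\frac{\varepsilon^2}2+(T-o(1))Q(x)-T\sigma^2h\Phi(x)-T\sigma^2\psi\Big(\frac{(1-\theta)\varepsilon}{\sigma\sqrt h}\Big)-\sigma^2h.\tag{15}$$
For $r>\beta$ and $\varepsilon=h^{1/(2+r)}$, we have $h\Phi(x)=o(\varepsilon^2)$. So $g(\varepsilon)>0$ eventually, which proves $\varepsilon^\star=O(h^{1/(2+r)})$.

*The lower limit is at most $2-\beta$.* Let $c>2-\beta$ and $\varepsilon^2=c\sigma^2hL$. The $\psi$ term in (15) is then $h^{c(1-\theta)^2/2+o(1)}$. Put $\varphi(t):=\Phi(e^{-t})$, so that $\varphi'(t)=2Q(x)/x^2$ for almost every $t$, where $x=e^{-t}$. Any sequence of points $x\to0$ can be matched with values of $n$ such that $x\sim(1-2\theta)\varepsilon$.

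If $\beta>0$, choose $r\in(0,\beta)$ and $\theta$ with $c(1-\theta)^2>2-r$. Since $\varphi(t)e^{-rt}$ is unbounded, there are arbitrarily large $t$ with $\varphi(t)\ge e^{rt}$ and $\varphi'(t)\ge r\varphi(t)$. At these points,
$$Q(x)\ge\tfrac r2x^2\Phi(x)\ge\tfrac r2x^{2-r}.$$
So $Q(x)$ dominates the negative terms in (15).

If $\beta=0$, choose $\theta$ with $c(1-2\theta)^2>2$. There are arbitrarily large $t$ with $\varphi'(t)+1/T\ge\varphi(t)/t$. Otherwise $(\varphi/t)'<-1/(Tt)$ eventually, and $\varphi$ would become negative. At these points $2t\sim L$, so eventually
$$\frac{x^2}2+TQ(x)\ge\frac{Tx^2\Phi(x)}{2t}\ge2T\sigma^2h\Phi(x).$$
The $\psi$ term is $o(h)$ in this case. In both cases $g(\varepsilon)>0$ for infinitely many $n$.

*The example.* Let $x_k:=2^{-k!}$, and let $J$ be the symmetric pure jump Lévy process whose Lévy measure gives mass $x_k^{-\beta}$ to each of $\pm x_k$. Its index is $\beta$. Choose $n$ with $h\sim x_k^{2+\beta}$, and let $\varepsilon:=\theta x_k$.

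The jumps of size at least $x_k$ have an intensity $\lambda$ with $\lambda h\sim2x_k^2$. The rest of $X_h$, say $\zeta$, has $E\zeta^2=h(\sigma^2+o(x_k^2))$. Distinguishing zero, one, and several such jumps,
$$b(\varepsilon)\le e^{-\lambda h}E\zeta^2+\lambda h\,\varepsilon^2\frac{E\zeta^2}{(1-\theta)^2x_k^2}+(\lambda h)^2\varepsilon^2.$$
The last term is $O(hx_k^{4-\beta})=o(hx_k^2)$. Hence
$$g(\varepsilon)\le x_k^2\Big(\frac{\theta^2}2-2T\sigma^2\Big(1-\frac{\theta^2}{(1-\theta)^2}\Big)+o(1)\Big),$$
which is negative for small $\theta$ and large $k$. So $\varepsilon^\star\ge\theta x_k\sim\theta h^{1/(2+\beta)}$ along this sequence. ∎
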